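\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{defn}{Definition}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dP}{\mathbb{P}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\deff}{d_{\rm eff}}
\newcommand{\NRM}[1]{\left\|#1\right\|}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Statistical Preconditioning Without Smoothness:\\
Effective Dimension and the Communication Cost of Convex Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Statistical preconditioning saves communication in distributed learning by letting a local sample stand in for the whole dataset. Its existing guarantees rely on smoothness. We show that smoothness can be dropped, at a price set by an \emph{effective dimension}. Suppose that $m$ machines each hold $n$ \emph{i.i.d.}~convex $L$-Lipschitz losses whose subgradients lie in an ellipsoid of effective dimension $\deff$. Over a ball of radius $R$, we obtain excess risk $\tilde O\big(LR\sqrt{\deff}/(nT)+LR/\sqrt{mn}\big)$ with $T$ rounds of vector-sized messages. When $n\ge m\deff$, an explicit noisy gradient method reaches the centralized rate in logarithmically many rounds. For every ellipsoid and all $m,d\le n$, this threshold is optimal up to logarithmic factors, among all protocols with messages of polynomial size. The upper bounds rest on two tools: \emph{i)} a contraction inequality in which stability of the local solver replaces concentration of Hessians, and \emph{ii)} a non-isotropic smoothing that uses one temperature per scale of the ellipsoid.
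\end{abstract}

\section{Introduction}

Let $\ell$ be a random convex loss on $\R^d$ and let $\cB$ be the centered Euclidean ball of radius $R$. In distributed learning, $m$ machines each receive $n$ independent copies of $\ell$ and cooperate to solve:
\begin{equation}\label{eq:problem}
\min_{x\in\cB}F(x),\qquad F(x):=\E[\ell(x)].
\end{equation}
For $L$-Lipschitz losses, a single machine holding all the data would reach excess risk of order $LR/\sqrt{mn}$. We ask how many rounds of communication are needed to match this rate.

Large local datasets resemble each other, so this number ought to decrease with $n$. It does for smooth losses \citep{lee2017,wang2017}. For non-smooth losses, such as the hinge or the absolute loss, the generic methods recalled below do not improve with $n$. \citet{even2021} showed that an effective dimension of the data controls both statistical preconditioning of smooth losses and randomized smoothing of non-smooth ones. In their work, only the first of these benefits from the similarity between machines. This paper obtains that benefit for all convex Lipschitz losses.

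\subsection{Theoretical Contributions}

We describe non-isotropy through the set in which subgradients lie.

\begin{defn}[$\Gamma$-Lipschitz Loss and Effective Dimension]
Let $\Gamma\in\R^{d\times d}$ be positive definite, with eigenvalues $b_1^2\ge\dots\ge b_d^2$, and write $\NRM{x}_\Gamma^2=x^\top\Gamma x$. A function $\ell:\R^d\to\R$ is $\Gamma$-Lipschitz if $|\ell(x)-\ell(y)|\le\NRM{x-y}_\Gamma$ for all $x,y$. We set:
\begin{equation*}
L:=b_1,\qquad \deff:=\Tr(\Gamma)/L^2\in[1,d].
\end{equation*}
\end{defn}

The subgradients of such a convex function lie in an ellipsoid with semi-axes $b_1,\dots,b_d$. The choice $\Gamma=L^2I_d$ covers all $L$-Lipschitz losses, with $\deff=d$.

\begin{defn}[Protocols and Minimax Risk]
In each of $T$ rounds, the machines simultaneously broadcast $B$ bits each. A message is any function of the sender's losses, of the messages of earlier rounds and of random coins. The output $\hat x\in\cB$ is a function of the messages and of public coins. The minimax risk $\cR(T,B)$ is the infimum over protocols of the supremum of $\E F(\hat x)-\min_\cB F$ over all laws of a convex $\Gamma$-Lipschitz loss with $\E|\ell(0)|<\infty$.
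\end{defn}

Our main result is that the number of rounds is governed by the ratio $m\deff/n$. Up to logarithmic factors: \emph{i)} $1+(m\deff/n)^{1/2}$ rounds suffice to reach the centralized rate, with one vector per message; \emph{ii)} if $m,d\le n$, then $(m\deff/n)^{1/5}$ rounds are necessary, for every $\Gamma$ and with messages of any polynomial size. Communication is thus polylogarithmic exactly when $n\gtrsim m\deff$. No smoothness, strong convexity or linear structure is assumed of $\ell$ or of $F$. To our knowledge, these statements are new even for $\Gamma=L^2I_d$.

\medskip
\noindent\textbf{Stability in Place of Uniform Concentration:} A local gradient differs from the population gradient by about $L/\sqrt n$. For smooth losses this error varies slowly with $x$, and subtracting it at a reference point removes most of it. For non-smooth losses it can change abruptly. We use a different fact: after the subtraction, what remains to be estimated is a sum of two Bregman divergences. This quantity is non-negative, and knowing it \emph{within a factor $3/2$} is enough to halve the error. A differentially private local solver provides such a multiplicative guarantee at a cost of order $LR\sqrt{\deff}/n$. To divide this cost by $T$, we build a private solver whose mean is described by the gradient of a smooth convex function, and we accelerate on that function.

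\subsection{Consequences for Distributed Learning and Earlier Work}

\paragraph{Statistical Preconditioning} The method goes back to \citet{shamir2014}. \citet{hendrikx2020} and \citet{even2021} analyze it through uniform concentration of Hessians, which requires Lipschitz second derivatives. Distributed variance reduction needs $\tilde O(1+\sqrt{\kappa/n})$ rounds for smooth losses with condition number $\kappa$ \citep{lee2017}. Few-round methods also exist for particular non-smooth models such as quantile regression \citep{chen2019}, under density assumptions that make the population risk locally smooth and strongly convex. Our guarantees need none of these assumptions.

\paragraph{Non-Smooth Optimization} After $T$ rounds, randomized smoothing has optimization error $O(LRd^{1/4}/T)$ \citep{duchi2012}, and its higher-order version has error $\tilde O(LR\sqrt d/T^{3/2})$ \citep{bubeck2019}. Local computation gives $O(LR/T)$ \citep{scaman2018}. One may also use cutting planes, in $\tilde O(d)$ rounds, or pass a stochastic gradient iterate from machine to machine, in $m$ rounds. When $m=d=\sqrt n$, each of these bounds asks for at least about $\sqrt n$ rounds, whereas Theorem~\ref{thm:log} uses $O(\ln n)$. For linear models with subgaussian features, \citet{even2021} replace $d$ by an effective dimension in randomized smoothing and ask whether the structural assumption can be relaxed. Theorem~\ref{thm:main} needs no linear structure, and in their setting it gives an optimization error that decays as $1/(nT)$ (Corollary~\ref{cor:glm}).

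\paragraph{Lower Bounds} For non-smooth local functions whose subgradients differ by at most $\delta$, \citet{arjevani2015} obtain a lower bound of order $\delta R/\varepsilon$ rounds for accuracy $\varepsilon$, under a span assumption on the algorithm. They leave upper bounds in this setting open. With $\delta=L/\sqrt n$, their bound would suggest $\sqrt m$ rounds however large $n$ is. Our upper bounds show that \emph{i.i.d.}~data are much more favorable when $\deff\ll n$. Our lower bound makes no span assumption.

\paragraph{Organization of the paper} Section~\ref{sec:main} states the results. Section~\ref{sec:precond} presents the contraction inequality and the noisy gradient method. Section~\ref{sec:gibbs} introduces the smoothing and the accelerated protocol. All proofs are in the appendix.

\section{Main Theoretical Results}\label{sec:main}

Throughout, $C,c>0$ are universal constants whose values may change from line to line, and:
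\begin{equation*}
\Lambda:=\ln(3mnd),\qquad K:=\lceil\log_2(2mn)\rceil .
\end{equation*}

\subsection{Upper Bounds}

\begin{thm}[Preconditioning Without Smoothness]\label{thm:main}
Assume $\deff\le mn$. For all $T\ge 6K$ and $B\ge Cd\Lambda$:
\begin{equation}\label{eq:main}
\cR(T,B)\le C\Lambda^{7/2}LR\left(\frac{\sqrt{\deff}}{nT}+\frac1{\sqrt{mn}}\right).
\end{equation}
\end{thm}

When the number of rounds is logarithmic, a much simpler protocol is enough.

\begin{thm}[Logarithmically Many Rounds of Noisy Descent]\label{thm:log}
The protocol of Section~\ref{sec:noisy} uses $2K$ rounds and messages of $Cd\Lambda$ bits. Its output satisfies:
\begin{equation*}
\E F(\hat x)-\min_\cB F\le CLR\left(\frac{\Lambda^{3/2}\sqrt{\deff}}{n}+\frac{\Lambda^{1/2}}{\sqrt{mn}}\right).
\end{equation*}
In each round, a machine performs at most $n^2$ projected gradient steps on its own data.
\end{thm}

\subsection{Lower Bound for Arbitrary Protocols}

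\begin{thm}[Lower Bound for Every Spectrum]\label{thm:lower}
Assume $m\le n$. For every $\Gamma$ and all $T,B\ge1$:
\begin{equation}\label{eq:lower}
\cR(T,B)\ge cR\left(\frac{\big(\sum_{i\le\min(d,n)}b_i^2\big)^{1/2}}{nT^{5/2}\ln(3nTB)^{7/2}}+\frac L{\sqrt{mn}}\right).
\end{equation}
\end{thm}

For $d\le n$, the numerator in \eqref{eq:lower} is $L\sqrt{\deff}$. Comparing \eqref{eq:main} and \eqref{eq:lower} gives the following.

\begin{cor}[The Threshold $n\approx m\deff$]\label{cor:threshold}
Let $m,d\le n$, and let $B\ge Cd\Lambda$ be at most polynomial in $n$. The following hold for every $\Gamma$, up to factors polylogarithmic in $n$.
\begin{enumerate}
\item For any polylogarithmic $T\ge 6K$, $\ \cR(T,B)=\tilde\Theta\big(LR\sqrt{\deff}/n+LR/\sqrt{mn}\big)$.
\item The least $T$ with $\cR(T,B)\le 2C\Lambda^{7/2}LR/\sqrt{mn}$, where $C$ is the constant in \eqref{eq:main}, satisfies:
\begin{equation*}
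\tilde\Omega\big((m\deff/n)^{1/5}\big)\le T\le\tilde O\big(1+(m\deff/n)^{1/2}\big).
\end{equation*}
\end{enumerate}
\end{cor}

\begin{remark}
The threshold is sharp, but the exponent beyond it is not determined: we do not close the gap between $1/5$ and $1/2$. Both protocols use the knowledge of $\Gamma$. The model does not charge for local computation, and we do not claim a polynomial-time implementation of the protocol of Theorem~\ref{thm:main}.
\end{remark}

\subsection{Linear Models with Subgaussian Features}

Let $\Sigma$ be positive definite with eigenvalues $\sigma_1^2\ge\dots\ge\sigma_d^2$. Following \citet{even2021}, we call a random vector $a$ $\Sigma$-subgaussian if $\dP(|a^\top x|>t)\le2\exp(-t^2/(2x^\top\Sigma x))$ for all $x\neq0$ and $t>0$. We write $\deff^\Sigma(r)=\sum_i(\sigma_i/\sigma_1)^{2/r}$ for their effective dimensions.

\begin{cor}[Non-Smooth Linear Models]\label{cor:glm}
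Let $\ell(x)=\psi(a^\top x)$, where $a$ is $\Sigma$-subgaussian and $\psi$ is a random convex $1$-Lipschitz function that may depend on $a$. Assume $\deff^\Sigma(2)^2\le mn$. With $T\ge6K$ rounds and messages of $Cd\Lambda$ bits, one can achieve:
\begin{equation*}
\E F(\hat x)-\min_\cB F\le C\Lambda^{9/2}R\sigma_1\left(\frac{\deff^\Sigma(2)}{nT}+\sqrt{\frac{\deff^\Sigma(1)}{mn}}\right).
\end{equation*}
\end{cor}

The second term is the usual centralized bound. It dominates once $n\ge m\,\deff^\Sigma(2)^2/\deff^\Sigma(1)$. The same ratio $\deff^\Sigma(2)^2/\deff^\Sigma(1)$ replaces $d$ in the smoothing bound of \citet{even2021}.

\section{Statistical Preconditioning: Contracting the Linearized Gap}\label{sec:precond}

Appendix~\ref{app:reductions} reduces the problem to continuously differentiable losses, and we assume this from now on. Fix a minimizer $x^*$ of \eqref{eq:problem}, and write $D_f(x,y)=f(x)-f(y)-\ip{\nabla f(y)}{x-y}$. We measure progress by the \emph{linearized gap}:
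\begin{equation}\label{eq:V}
V(y):=\ip{\nabla F(y)}{y-x^*}=\big(F(y)-F(x^*)\big)+D_F(x^*,y).
\end{equation}
Both terms on the right are non-negative on $\cB$. The first is the excess risk. The second measures the quality of $y$ as a reference point for the next gradient correction.

\subsection{Stable Local Solvers}

A \emph{batch} is a tuple $S=(\ell_1,\dots,\ell_N)$ of convex $\Gamma$-Lipschitz losses. Two batches are \emph{neighbors} if they differ in one entry. The next notion is the zero-concentrated differential privacy of \citet{bun2016}. We use it only to control generalization, in the spirit of \citet{dwork2015}.

\begin{defn}[Stability]
Set $\rho:=1/(25\Lambda)$. A randomized map from batches to $\cB$ is stable if its output laws $p,p'$ on any two neighbors are mutually absolutely continuous and satisfy:
\begin{equation*}
\forall\theta>1,\qquad\E_p\big[(dp'/dp)^\theta\big]\le e^{\theta(\theta-1)\rho}.
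\end{equation*}
\end{defn}

Given a reference point $w\in\cB$ and an estimate $\hat g$ of $\nabla F(w)$, define the local model:
\begin{equation}\label{eq:model}
h_S(y):=\ip{\hat g}{y}+\frac3{2N}\sum_{i=1}^ND_{\ell_i}(y,w).
\end{equation}
This has the form of the usual preconditioned subproblem. It contains no quadratic term to compensate for the mismatch between local and global curvature.

\begin{prop}[Contraction]\label{prop:contraction}
Fix $w\in\cB$ and $\hat g\in\R^d$. Let $y$ be the output of a stable map applied to a batch $S$ of independent copies of $\ell$. Then:
\begin{equation*}
\E V(y)\le\frac12V(w)+\E\ip{\nabla h_S(y)}{y-x^*}+2R\NRM{\hat g-\nabla F(w)}+\frac{16LR}{mn}.
\end{equation*}
\end{prop}

\subsection{Preconditioning by Noisy Descent}\label{sec:noisy}

Both of our protocols start from $w=0$, run $K$ stages, and output the last reference point. Every step of every stage uses fresh data. For Theorem~\ref{thm:log}, a stage is as follows.
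\begin{enumerate}
\item The machines broadcast empirical gradients at $w$. Their average is $\hat g$.
\item One machine, holding a batch $S$, sets $y_1=0$ and iterates, for $t\le N^2$:
\begin{equation}\label{eq:noisy}
y_{t+1}=\Pi_\cB\big(y_t-\eta(\nabla h_S(y_t)+\xi_t)\big),\qquad\xi_t\sim\mathcal N\big(0,\tfrac{18}\rho\Gamma\big).
\end{equation}
Here $\Pi_\cB$ is the projection on $\cB$, the $\xi_t$ are independent, and $\eta=R/(22N\sqrt{\Lambda\Tr\Gamma})$. The machine broadcasts a point $y$ drawn uniformly from $y_1,\dots,y_{N^2}$, which becomes the new $w$.
\end{enumerate}
The iteration \eqref{eq:noisy} is private gradient descent \citep{bassily2014} with non-isotropic noise \citep{asi2021}.

\begin{prop}[Guarantee of Noisy Descent]\label{prop:noisy}
If $\NRM{\hat g}\le2L$, the map $S\mapsto y$ above is stable, and $\E\ip{\nabla h_S(y)}{y-x^*}\le22R\sqrt{\Lambda\Tr\Gamma}/N$.
\end{prop}

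\section{Non-Isotropic Gibbs Smoothing}\label{sec:gibbs}

\subsection{One Temperature per Scale}

To use more rounds, we tie the local solver to a common center $x$ by a penalty $\frac\lambda2\NRM{y-x}^2$, and we optimize over $x$. Acceleration requires the response of the solver to be a gradient field. Sampling from a Gibbs measure has this property, as in the local entropy of \citet{chaudhari2017}, and it is private \citep{gopi2022}. However, its error is proportional to the ambient dimension. We therefore use lower temperatures along the shorter axes of the ellipsoid. Measures with several temperatures were used in learning theory by \citet{asadi2020}.

Work in an eigenbasis of $\Gamma$. For $1\le q\le Q:=\lfloor\log_2d\rfloor+1$, let the block $y_q$ gather the coordinates $i\le d$ with $2^{q-1}\le i<2^q$, and let $d_q$ be their number. Given $\lambda>0$, set:
\begin{equation}\label{eq:temperatures}
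\kappa_q:=\frac{6\,b_{2^{q-1}}}{N},\qquad\tau_q:=\frac{Q\kappa_q^2}{2\lambda\rho}.
\end{equation}

\begin{defn}[Chained Free Energy and Gibbs Measure]
Let $\phi$ be continuous on $\cB$. Put $\phi_Q=\phi$ on the interior of $\cB$ and $\phi_Q=+\infty$ elsewhere. For $q=Q,\dots,1$, let:
\begin{equation*}
\phi_{q-1}(y_{<q}):=-\tau_q\ln\int_{\R^{d_q}}e^{-\phi_q(y_{\le q})/\tau_q}\,dy_q.
\end{equation*}
The free energy is $\cF(\phi):=\phi_0$. The Gibbs measure $p_\phi$ is the law on $\cB$ under which $y_q$ has conditional density $\exp\big((\phi_{q-1}-\phi_q)/\tau_q\big)$ given $y_{<q}$.
\end{defn}

By induction, $\phi_q$ is bounded below and is finite exactly where $\NRM{y_{\le q}}<R$, so these objects are well defined. For $\phi=h_S+\frac\lambda2\NRM{\cdot-x}^2$, we write $G_S(x)=\cF(\phi)$ and $p_{S,x}=p_\phi$. We denote the mean of $p_{S,x}$ by $\bar y_S(x)$.

\begin{prop}[Properties of Gibbs Smoothing]\label{prop:gibbs}
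Fix $w$ and $\hat g$. For all $x\in\R^d$:
\begin{enumerate}
\item[(i)] $G_S$ is convex with $\lambda$-Lipschitz gradient, and $\nabla G_S(x)=\lambda(x-\bar y_S(x))$;
\item[(ii)] the map that sends $S$ to a sample from $p_{S,x}$ is stable;
\item[(iii)] $\NRM{\nabla G_S(x)-\nabla G_{S'}(x)}\le12L/N$ for neighbors $S,S'$;
\item[(iv)] $\displaystyle\E_{y\sim p_{S,x}}\ip{\nabla h_S(y)}{y-x^*}\le\ip{\nabla G_S(x)}{x-x^*}+\frac{36Q\Tr\Gamma}{\lambda\rho N^2}$.
\end{enumerate}
\end{prop}

Smoothness $\lambda$ is thus obtained at an error of $\tilde O(L^2\deff/(\lambda N^2))$. The Moreau envelope of a general $L$-Lipschitz function has error $L^2/(2\lambda)$.

\subsection{The Accelerated Protocol}

By (iv), it remains to make the linearized gap of $G:=\E_SG_S$ small. We use optimistic averaging \citep{cutkosky2019,joulani2020}. Let $z_0=g_0=0$ and $A_t=t(t+1)/2$. For $t=1,\dots,I$, set:
\begin{equation}\label{eq:acc}
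u_t=\Pi_\cB(z_{t-1}-\eta tg_{t-1}),\qquad x_t=\frac1{A_t}\sum_{s\le t}su_s,\qquad z_t=\Pi_\cB(z_{t-1}-\eta tg_t),
\end{equation}
where $g_t$ is an estimate of $\nabla G(x_t)$. Finally, let $\tilde x=x_t$ with probability $t/A_I$.

\begin{prop}[Acceleration of the Linearized Gap]\label{prop:acc}
Let $G$ be convex on $\R^d$ with $\lambda$-Lipschitz gradient and $\NRM{\nabla G(0)}\le\lambda R$. Assume that, given the past, $g_t$ is unbiased with mean squared error at most $v^2$. Take $\eta=\min\big(1/(12\lambda),R/(vI^{3/2})\big)$. Then for every fixed $u\in\cB$:
\begin{equation*}
\E\ip{\nabla G(\tilde x)}{\tilde x-u}\le C\ln(2I)\left(\frac{\lambda R^2}{I^2}+\frac{vR}{\sqrt I}\right).
\end{equation*}
\end{prop}

A stage of the protocol of Theorem~\ref{thm:main} takes $I+2$ rounds.
\begin{enumerate}
\item The machines compute $\hat g$ as before.
\item They run \eqref{eq:acc}. In round $t$, some machines broadcast $\bar y_S(x_t)$ for fresh batches $S$, and $g_t$ is the average of the vectors $\lambda(x_t-\bar y_S(x_t))$.
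\item One machine draws $y\sim p_{S,\tilde x}$ for a fresh batch $S$. It broadcasts $y$, which becomes the new $w$.
\end{enumerate}

\section{Conclusion}

Similarity between local datasets can be exploited without any smoothness, and the trace of the subgradient ellipsoid determines how much local data is needed. The main remaining question is the exponent of $T$. We expect the $1/T$ in \eqref{eq:main} to be optimal for vector-sized messages, while our lower bound also covers much longer ones. It would also be useful to sample efficiently from the chained Gibbs measure, to adapt to an unknown $\Gamma$, and to prove a lower bound within linear models.

\appendix

\section{Statistical Preconditioning}

\subsection{Preliminary Reductions}\label{app:reductions}

\noindent\textbf{Differentiability.} Replace each loss by $x\mapsto\min_z\{\ell(x+z)+\frac{Lmn}{2R}\NRM z^2\}$. This Moreau envelope is convex, and it is $\Gamma$-Lipschitz as an infimum of $\Gamma$-Lipschitz functions. It is uniformly within $LR/(2mn)$ of $\ell$, which does not affect the claimed bounds. Its gradient is $(Lmn/R)$-Lipschitz, so $V$ becomes $3Lmn$-Lipschitz on $\cB$. This large constant is used only to control rounding.

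\medskip
\noindent\textbf{Batches.} We cut the data into $3K$ groups, three per stage. Each group consists of $M$ batches of size $N$, held by distinct machines. If $n\ge3K$, take $M=m$ and $N=\lfloor n/(3K)\rfloor$. If $n<3K\le m$, take $M=\lfloor m/(3K)\rfloor$ and $N=n$. In both cases:
\begin{equation}\label{eq:batches}
N\ge\frac n{6K},\qquad MN\ge\frac{mn}{6K}.
\end{equation}
In the remaining case $mn<9K^2$, so $mn$ is bounded by a universal constant and the output $0$ satisfies both upper bounds.

\medskip
\noindent\textbf{Rounding.} Every message is a gradient, of norm at most $L$, or a point of $\cB$. With $Cd\Lambda$ bits, it can be rounded to a grid with Euclidean error at most $L/(3mnd)^2$, respectively $R/(3mnd)^2$. Gradients and means $\bar y_S(x_t)$ are rounded at random, independently and without bias. Thus $\NRM{\hat g}\le2L$ and $\E\NRM{\hat g-\nabla F(w)}\le2L/\sqrt{MN}$. New reference points are rounded toward zero. They stay in $\cB$, and $V$ changes by at most $LR/(mn)$.

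\subsection{Proof of Proposition~\ref{prop:contraction}}

\noindent\textbf{Step 1: a multiplicative generalization bound.} Let $p,p'$ be the output laws on two neighbors, and let $\alpha=\ln(3/2)$. Markov's inequality with $\theta=1+\alpha/(2\rho)$ gives:
\begin{equation*}
p'\big(dp'/dp>3/2\big)\le e^{-(\theta-1)\alpha+\theta(\theta-1)\rho}=e^{\alpha/2-\alpha^2/(4\rho)}\le\frac2{mn},
\end{equation*}
because $\alpha^2/4\ge1/25$. Let $\chi(\ell,y)$ be any measurable function with values in $[0,8LR]$. Splitting according to this event, we get:
\begin{equation*}
\E_{p'}\chi(\ell,\cdot)\le\frac32\E_p\chi(\ell,\cdot)+\frac{16LR}{mn}.
\end{equation*}
Let $\ell$ be independent of $(S,y)$. Take for $p'$ the output law on $S$, and for $p$ the output law on $S$ with $\ell_i$ replaced by $\ell$. Exchanging $\ell$ and $\ell_i$ preserves the joint law of the losses. Taking expectations and averaging over $i$ thus gives:
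\begin{equation}\label{eq:transfer}
\E\chi(\ell,y)\le\frac3{2N}\sum_{i=1}^N\E\chi(\ell_i,y)+\frac{16LR}{mn}.
\end{equation}

\noindent\textbf{Step 2: choice of $\chi$.} The three-point identity reads:
\begin{equation*}
\chi(\ell,y):=D_\ell(y,w)+D_\ell(x^*,y)=\ip{\nabla\ell(y)-\nabla\ell(w)}{y-x^*}+D_\ell(x^*,w).
\end{equation*}
Each divergence lies in $[0,4LR]$, so \eqref{eq:transfer} applies. Its left side equals:
\begin{equation*}
\E V(y)-\E\ip{\nabla F(w)}{y-x^*}+D_F(x^*,w).
\end{equation*}
By \eqref{eq:model}, the first term of its right side equals:
\begin{equation*}
\E\ip{\nabla h_S(y)-\hat g}{y-x^*}+\tfrac32D_F(x^*,w).
\end{equation*}
We conclude by rearranging, since $\NRM{y-x^*}\le2R$ and, by \eqref{eq:V}, $D_F(x^*,w)\le V(w)$.\qed

\subsection{Proofs of Proposition~\ref{prop:noisy} and Theorem~\ref{thm:log}}

The function $D_\ell(\cdot,w)$ is $2$-Lipschitz for $\NRM\cdot_\Gamma$. Hence, for neighbors $S,S'$, the difference $u=h_{S'}-h_S$ satisfies:
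\begin{equation}\label{eq:sensitivity}
|u(y)-u(y')|\le\frac6N\NRM{y-y'}_\Gamma,\qquad\NRM{\nabla u(y)}_{\Gamma^{-1}}\le\frac6N.
\end{equation}
Two Gaussian laws $p,p'$ with covariance $\frac{18}\rho\Gamma$ and means differing by $\delta$ satisfy:
\begin{equation*}
\E_p\big[(dp'/dp)^\theta\big]=\exp\big(\theta(\theta-1)\rho\NRM\delta_{\Gamma^{-1}}^2/36\big).
\end{equation*}
Given the earlier noisy gradients, the next one therefore contributes a factor at most $e^{\theta(\theta-1)\rho/N^2}$. Multiplying the $N^2$ factors bounds the same moment for the whole sequence by $e^{\theta(\theta-1)\rho}$. The output is a function of this sequence and of an independent index, so it is stable by Jensen's inequality.

Since $\NRM{\nabla h_S}\le5L$, the noisy gradients have second moment at most $25L^2+450\Lambda\Tr\Gamma\le\gamma^2$, where $\gamma=22\sqrt{\Lambda\Tr\Gamma}$. Expanding $\NRM{y_{t+1}-x^*}^2$ and summing over $t$ gives:
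\begin{equation*}
\frac1{N^2}\sum_{t\le N^2}\E\ip{\nabla h_S(y_t)}{y_t-x^*}\le\frac{R^2}{2\eta N^2}+\frac{\eta\gamma^2}2=\frac{R\gamma}N.
\end{equation*}
This proves Proposition~\ref{prop:noisy}.

Now suppose that every stage ends with a stable map, applied to a fresh batch, whose output satisfies $\E\ip{\nabla h_S(y)}{y-x^*}\le\epsilon$. Let $w_k$ be the reference point after $k$ stages. Apply Proposition~\ref{prop:contraction} conditionally on everything that precedes this batch. Together with Appendix~\ref{app:reductions}, it gives:
\begin{equation*}
\E V(w_{k+1})\le\frac12\E V(w_k)+\epsilon+\frac{CLR}{\sqrt{MN}}.
\end{equation*}
Since $V(w_0)\le LR$ and $2^{-K}\le1/(mn)$, we obtain:
\begin{equation}\label{eq:stages}
\E F(w_K)-F(x^*)\le\E V(w_K)\le2\epsilon+\frac{CLR}{\sqrt{MN}}.
\end{equation}
Theorem~\ref{thm:log} follows from $\epsilon=R\gamma/N$, \eqref{eq:batches} and $K\le C\Lambda$.\qed

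\section{Gibbs Smoothing}

\subsection{Three Inequalities for the Chained Free Energy}

\begin{lem}\label{lem:free}
Let $\phi,\phi',\chi,u$ be continuous on $\cB$. Let $t\in(0,1)$ and $0\le q\le Q$.
\begin{enumerate}
\item[(a)] $\big((1-t)\phi+t\phi'\big)_q\ge(1-t)\phi_q+t\phi'_q$.
\item[(b)] $\cF(\phi+u)\le\cF(\phi)+\E_{p_\phi}u$.
\item[(c)] Suppose that $\chi((1-t)y+ty')\le(1-t)\phi(y)+t\phi'(y')+\beta$ for all $y,y'\in\cB$ with $y_{\le q}=y'_{\le q}$. Then $\chi_q\le(1-t)\phi_q+t\phi'_q+\beta$.
\end{enumerate}
\end{lem}

\begin{proof}
Each statement follows by downward induction on the blocks. For (a), the map $f\mapsto-\tau\ln\int e^{-f/\tau}$ is increasing, and it is concave by H\"older's inequality.

For (b), put $r_j=(\phi+u)_j-\phi_j$. By Jensen's inequality:
\begin{equation*}
r_{j-1}=-\tau_j\ln\E_{p_\phi}\big[e^{-r_j/\tau_j}\mid y_{<j}\big]\le\E_{p_\phi}[r_j\mid y_{<j}].
\end{equation*}

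For (c), recall the Pr\'ekopa--Leindler inequality. If non-negative measurable functions satisfy $f((1-t)z+tz')\ge f_0(z)^{1-t}f_1(z')^t$ for all $z,z'$, then $\int f\ge(\int f_0)^{1-t}(\int f_1)^t$. We claim that, for $j\ge q$ and $y_{\le q}=y'_{\le q}$:
\begin{equation*}
\chi_j\big((1-t)y_{\le j}+ty'_{\le j}\big)\le(1-t)\phi_j(y_{\le j})+t\phi'_j(y'_{\le j})+\beta.
\end{equation*}
For $j=Q$ this is the hypothesis, since the open ball is convex. To pass from $j>q$ to $j-1$, fix $y_{<j}$ and $y'_{<j}$, and apply Pr\'ekopa--Leindler in block $j$ to $e^{-(\chi_j-\beta)/\tau_j}$, $e^{-\phi_j/\tau_j}$ and $e^{-\phi'_j/\tau_j}$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:gibbs}}

The use of Pr\'ekopa--Leindler under strong convexity follows \citet{bobkov2000}, who work at a single temperature.

\medskip
\noindent\textbf{Proof of (i).} The function $(x,y)\mapsto h_S(y)+\frac\lambda2\NRM{y-x}^2$ is jointly convex. Lemma~\ref{lem:free}(c) with $q=0$ shows that $G_S$ is convex. Lemma~\ref{lem:free}(b) gives, for all $x,x'$:
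\begin{equation}\label{eq:upperquad}
G_S(x')\le G_S(x)+\lambda\ip{x-\bar y_S(x)}{x'-x}+\frac\lambda2\NRM{x'-x}^2.
\end{equation}
A convex function satisfying \eqref{eq:upperquad} is differentiable with the stated gradient, and this gradient is $\lambda$-Lipschitz.

\medskip
\noindent\textbf{Proof of (ii).} Let $\phi=h_S+\frac\lambda2\NRM{\cdot-x}^2$ and $u=h_{S'}-h_S$. Fix $\theta>1$, and set $t=1/\theta$, $\phi'=\phi+u$ and $\phi''=\phi+\theta u$. Since $\phi'=(1-t)\phi+t\phi''$, Lemma~\ref{lem:free}(a) gives, on the open ball:
\begin{equation}\label{eq:side1}
\theta\phi'_q-(\theta-1)\phi_q\ge\phi''_q.
\end{equation}
We next prove an approximate converse at level $q-1$. Let $y,y'\in\cB$ agree on the blocks before $q$, and put $r=\NRM{y-y'}$. By \eqref{eq:sensitivity}, $u$ is $\kappa_q$-Lipschitz on the segment $[y,y']$. As $\phi$ is $\lambda$-strongly convex:
\begin{align*}
\phi'((1-t)y+ty')&\le(1-t)\phi(y)+t\phi(y')-\frac{t(1-t)\lambda r^2}2+u(y')+(1-t)\kappa_qr\\
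&\le(1-t)\phi(y)+t\phi''(y')+\frac{(\theta-1)\kappa_q^2}{2\lambda},
\end{align*}
where we maximized over $r$. Apply Lemma~\ref{lem:free}(c), multiply by $\theta$, and use \eqref{eq:temperatures}:
\begin{equation}\label{eq:side2}
\theta\phi'_{q-1}-(\theta-1)\phi_{q-1}\le\phi''_{q-1}+\theta(\theta-1)\frac{\rho\tau_q}Q.
\end{equation}
The density of $p_\phi$ is $\exp\sum_q(\phi_{q-1}-\phi_q)/\tau_q$. Subtract \eqref{eq:side1} from \eqref{eq:side2}, divide by $\tau_q$ and sum over $q$. This gives the pointwise bound:
\begin{equation*}
p_{\phi'}^{\,\theta}\,p_\phi^{1-\theta}\le e^{\theta(\theta-1)\rho}\,p_{\phi''}.
\end{equation*}
Since $p_{\phi''}$ is a probability density, integration proves stability.

\medskip
\noindent\textbf{Proof of (iii).} Keep $u=h_{S'}-h_S$, which is $\kappa$-Lipschitz with $\kappa=6L/N$. For $\delta\in\R^d$, now let:
\begin{equation*}
\phi=h_S+\tfrac\lambda2\NRM{\cdot-x+\delta}^2,\qquad\phi'=h_{S'}+\tfrac\lambda2\NRM{\cdot-x-\delta}^2,\qquad\chi=h_S+\tfrac u2+\tfrac\lambda2\NRM{\cdot-x}^2.
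\end{equation*}
For $y,y'\in\cB$, put $r=\NRM{y'-y-2\delta}$. Convexity of $h_S$ and the parallelogram identity give:
\begin{equation*}
\chi\Big(\frac{y+y'}2\Big)-\frac{\phi(y)+\phi'(y')}2\le-\frac{\lambda r^2}8+\frac{\kappa(r+2\NRM\delta)}4\le\frac{\kappa^2}{8\lambda}+\frac{\kappa\NRM\delta}2.
\end{equation*}
Parts (a) and (c) of Lemma~\ref{lem:free} then yield:
\begin{equation*}
G_S(x)+G_{S'}(x)\le2\cF(\chi)\le G_S(x-\delta)+G_{S'}(x+\delta)+\frac{\kappa^2}{4\lambda}+\kappa\NRM\delta.
\end{equation*}
By \eqref{eq:upperquad}, it follows that:
\begin{equation*}
\ip{\nabla G_S(x)-\nabla G_{S'}(x)}\delta\le\lambda\NRM\delta^2+\frac{\kappa^2}{4\lambda}+\kappa\NRM\delta.
\end{equation*}
Maximizing over $\NRM\delta=\kappa/(2\lambda)$ bounds the norm of the difference by $2\kappa$.

\medskip
\noindent\textbf{Proof of (iv).} Let $\phi=h_S+\frac\lambda2\NRM{\cdot-x}^2$. For $t\in(0,1)$, the map $\omega(y)=x^*+t(y-x^*)$ acts block by block and sends the open ball into itself. A change of variables in block $j$ has Jacobian $t^{d_j}$. Hence, by downward induction:
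\begin{equation*}
(\phi\circ\omega)_q(y_{\le q})\ge\phi_q\big(\omega(y)_{\le q}\big)+\ln(t)\sum_{j>q}\tau_jd_j.
\end{equation*}
For $q=0$, Lemma~\ref{lem:free}(b) gives $\ln(t)\sum_j\tau_jd_j\le\E_{p_\phi}[\phi(\omega(y))-\phi(y)]$. Divide by $t-1<0$ and let $t\to1$. Since $\nabla\phi$ is bounded on $\cB$:
\begin{equation*}
\E_{p_\phi}\ip{\nabla h_S(y)+\lambda(y-x)}{y-x^*}\le\sum_j\tau_jd_j=\frac{18Q}{\lambda\rho N^2}\sum_jd_jb_{2^{j-1}}^2.
\end{equation*}
The last sum is at most $2\Tr\Gamma$. Indeed, for $j\ge2$, we have $d_jb_{2^{j-1}}^2\le2\sum_{2^{j-2}<i\le2^{j-1}}b_i^2$. Finally, $\ip{x-y}{y-x^*}\le\ip{x-y}{x-x^*}$, and $\lambda\E_{p_\phi}[x-y]=\nabla G_S(x)$ by (i).\qed

\section{Acceleration and Proof of Theorem~\ref{thm:main}}

\subsection{Proof of Proposition~\ref{prop:acc}}

The optimality conditions for the two projections in \eqref{eq:acc}, and Young's inequality, give:
\begin{align*}
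2\eta t\ip{g_t}{z_t-u}&\le\NRM{z_{t-1}-u}^2-\NRM{z_t-u}^2-\NRM{z_t-z_{t-1}}^2,\\
2\eta t\ip{g_{t-1}}{u_t-z_t}&\le\NRM{z_t-z_{t-1}}^2-\NRM{u_t-z_t}^2,\\
2\eta t\ip{g_t-g_{t-1}}{u_t-z_t}&\le\eta^2t^2\NRM{g_t-g_{t-1}}^2+\NRM{u_t-z_t}^2.
\end{align*}
Write $\nabla_t=\nabla G(x_t)$ and $\nabla_0=0$. The points $u_t$ and $x_t$ are determined before $g_t$ is drawn. Adding the three inequalities and summing over time, we get for every $t\le I$:
\begin{equation}\label{eq:regret}
\E\sum_{s\le t}s\ip{\nabla_s}{u_s-u}\le\frac{R^2}{2\eta}+\frac{3\eta}2\sum_{s\le t}s^2\E\NRM{\nabla_s-\nabla_{s-1}}^2+3\eta v^2I^3.
\end{equation}
We have $x_1=u_1=0$, and $s(x_s-u_s)=A_{s-1}(x_{s-1}-x_s)$ for $s\ge2$. Convexity and smoothness of $G$ imply:
\begin{equation}\label{eq:coco}
s\ip{\nabla_s}{x_s-u_s}\le A_{s-1}\Big(G(x_{s-1})-G(x_s)-\frac1{2\lambda}\NRM{\nabla_s-\nabla_{s-1}}^2\Big).
\end{equation}
For $s\ge2$ we have $A_{s-1}\ge s^2/4$. As $\eta\le1/(12\lambda)$, the last term of \eqref{eq:coco} cancels the corresponding term of \eqref{eq:regret}. The term $s=1$ in \eqref{eq:regret} is at most $\frac32\eta\lambda^2R^2\le R^2/(2\eta)$. With $W=R^2/\eta+3\eta v^2I^3$, we obtain:
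\begin{equation}\label{eq:accmain}
\E\sum_{s\le t}s\ip{\nabla_s}{x_s-u}\le W+\E\sum_{s\le t}s\big(G(x_s)-G(x_t)\big).
\end{equation}
First take for $u$ a minimizer of $G$ on $\cB$. By convexity, \eqref{eq:accmain} gives $\E G(x_t)-\min_\cB G\le W/A_t$ for every $t$. Then take any $u\in\cB$ and $t=I$. Since $G(x_I)\ge\min_\cB G$, the right side of \eqref{eq:accmain} is at most:
\begin{equation*}
W\Big(1+\sum_{s\le I}\frac s{A_s}\Big)\le W\big(1+2\ln(I+1)\big).
\end{equation*}
It remains to divide by $A_I\ge I^2/2$ and to note that $W\le12\lambda R^2+4vRI^{3/2}$.\qed

\subsection{Proof of Theorem~\ref{thm:main}}

Choose:
\begin{equation*}
I=\min\big(M,\lfloor T/K\rfloor-2\big),\qquad\lambda=\frac{I\sqrt{\Lambda\Tr\Gamma}}{NR}.
\end{equation*}
The $K$ stages take at most $T$ rounds. Consider one stage, and condition on $w$ and $\hat g$. By Proposition~\ref{prop:gibbs}(i), $G=\E_SG_S$ is convex, its gradient $\E_S\nabla G_S$ is $\lambda$-Lipschitz, and $\NRM{\nabla G(0)}\le\lambda R$. Part (iii) and the Efron--Stein inequality give:
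\begin{equation*}
\E\NRM{\nabla G_S(x)-\nabla G(x)}^2\le\frac N2\Big(\frac{12L}N\Big)^2=\frac{72L^2}N.
\end{equation*}
Rounding adds an unbiased error of norm at most $\lambda R/(3mnd)^2\le L/n$. Each of the $I$ rounds uses $\lfloor M/I\rfloor\ge M/(2I)$ fresh batches. Proposition~\ref{prop:acc} thus applies with $v^2=146IL^2/(MN)$.

The last batch of the stage is independent of $\tilde x$. By Proposition~\ref{prop:gibbs}(iv) and Proposition~\ref{prop:acc} with $u=x^*$:
\begin{align*}
\E\ip{\nabla h_S(y)}{y-x^*}&\le C\Lambda\Big(\frac{\lambda R^2}{I^2}+\frac{LR}{\sqrt{MN}}\Big)+\frac{C\Lambda^2\Tr\Gamma}{\lambda N^2}\\
&\le CLR\Big(\frac{\Lambda^{3/2}\sqrt{\deff}}{NI}+\frac\Lambda{\sqrt{MN}}\Big)=:\epsilon.
\end{align*}
Given $\tilde x$, the sampler is stable by part (ii), so \eqref{eq:stages} holds with this $\epsilon$. If $I<M$, then $I\ge T/(2K)$, and \eqref{eq:batches} gives $NI\ge nT/(12K^2)$. If $I=M$, then $\deff\le mn$ gives $\sqrt{\deff}/(NI)\le6K/\sqrt{mn}$. Both cases yield \eqref{eq:main}.\qed

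\subsection{Proof of Corollary~\ref{cor:glm}}

Work in an eigenbasis of $\Sigma$. Let $\zeta=\sum_{i\le d}1/i$ and $\Gamma=4\zeta\ln(3mn)\operatorname{Diag}(i\sigma_i^2)_{i\le d}$. Integrating the subgaussian tail gives $\E\exp(a_i^2/(4\sigma_i^2))\le3$. The weights $1/(i\zeta)$ sum to one, so by convexity of the exponential:
\begin{equation*}
\E\exp\big(\ln(3mn)\,a^\top\Gamma^{-1}a\big)\le3,\qquad\text{hence}\qquad\dP(a^\top\Gamma^{-1}a>1)\le\frac1{mn}.
\end{equation*}
The machines replace a loss by zero whenever $a^\top\Gamma^{-1}a>1$. The modified losses are \emph{i.i.d.}, convex and $\Gamma$-Lipschitz. Since $\E(a^\top z)^2\le4\sigma_1^2\NRM z^2$, Cauchy--Schwarz shows that each difference $F(x)-F(x')$ on $\cB$ changes by at most $4R\sigma_1/\sqrt{mn}$.

From $i\sigma_i^2\le\Tr\Sigma$ and $i\sigma_i\le\sum_j\sigma_j$, we get:
\begin{equation*}
L\le C\Lambda\sigma_1\sqrt{\deff^\Sigma(1)},\qquad\sqrt{\Tr\Gamma}\le C\Lambda\sigma_1\deff^\Sigma(2),\qquad\deff\le\deff^\Sigma(2)^2.
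\end{equation*}
Theorem~\ref{thm:main} concludes the proof.\qed

\section{Lower Bound: Proof of Theorem~\ref{thm:lower}}

We encode many independent pointer-jumping problems in rarely sampled losses. \citet{assadi2019} used round elimination for distributed linear programming, and \citet{feldman2016} used maxima over nearly orthogonal vectors to build hard convex losses.

\subsection{Pointer Jumping with Overlapping Views}

Consider the complete $\Delta$-ary tree of depth $H-1$. For $t<H$, the layer $\pi_t$ maps each node of depth $t-1$ to one of its children. The layer $\pi_H$ maps each leaf to a sign. All these values are independent and uniform. The \emph{answer} of a node is the sign reached by following the pointers from it.

There are $H$ players, and player $t$ sees every layer except $\pi_t$. Players $1,\dots,H-1$ speak once, in this order, and each writes $\beta\ge1$ bits that all can read. Player $H$ then guesses the answer of the root. The next lemma is a version of the theorem of \citet{viola2009}. We follow their argument and track the constants.

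\begin{lem}\label{lem:jump}
If $\Delta=200H^2\beta$, any deterministic strategy guesses correctly with probability at most $3/5$.
\end{lem}

\begin{proof}
Let $s=10H\beta$ and $r_t=s^{t-1}$. A \emph{$t$-strategy} consists of a list of $r_t$ nodes of depth $t-1$, with repetitions allowed, and a deterministic strategy for players $t,\dots,H$ on the layers $\pi_t,\dots,\pi_H$. Each message has $r_t\beta$ bits, and player $H$ guesses the answers of all listed nodes. The \emph{score} is $2^kP$, where $k$ is the number of distinct listed nodes and $P$ is the probability that all guesses are right. Let $\Psi_t$ be the largest score. We have $\Psi_H\le1$, because a lone player $H$ sees nothing.

Fix a $t$-strategy with $t<H$. Run it $s$ times, with independent copies $\boldsymbol\pi=(\pi_t^1,\dots,\pi_t^s)$ of layer $t$ and the same deeper layers. By Jensen's inequality, all runs succeed with probability at least $P^s$. Player $t$ writes the same message in every run. Hence there is a string $\mu$ such that, with probability at least $P^s2^{-r_t\beta}$, all runs succeed and this message equals $\mu$.

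Each fixed $\boldsymbol\pi$ defines a $(t+1)$-strategy. Its list consists of the images of the old list under the $s$ copies. Its players simulate the $s$ runs, with $\mu$ in place of the first message. The new list has $sk-Z$ distinct nodes, where $Z$ counts the draws that repeat an earlier child of the same node. Therefore:
\begin{equation*}
\dP(\text{all runs succeed and the message is }\mu\mid\boldsymbol\pi)\le\Psi_{t+1}2^{Z-sk}.
\end{equation*}
Given the earlier draws, each of the $sk$ draws is a repeat with probability at most $s/\Delta$. Thus $\E2^Z\le(1+s/\Delta)^{sr_t}$. Taking expectations gives $\Psi_t^s\le\Psi_{t+1}2^{r_t\beta}e^{s^2r_t/\Delta}$, so that:
\begin{equation*}
\frac{\log_2\Psi_t}{r_t}\le\frac{\log_2\Psi_{t+1}}{r_{t+1}}+\frac\beta s+\frac{2s}\Delta=\frac{\log_2\Psi_{t+1}}{r_{t+1}}+\frac1{5H}.
\end{equation*}
Hence $\Psi_1\le2^{1/5}$, and the success probability is at most $2^{-4/5}<3/5$.
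\end{proof}

\subsection{Reduction to Convex Learning}

\noindent\textbf{Step 1: parameters.} Set:
\begin{equation*}
J=\lceil\log_2(10mT)\rceil,\qquad H=TJ+1,\qquad\Delta=200H^2mB,\qquad\nu=\lceil64H^3\ln\Delta\rceil.
\end{equation*}
The tree has at most $\Delta^H$ nodes. Assign to each node $v$ a unit vector $u_v\in\R^\nu$, so that $|\ip{u_v}{u_{v'}}|\le1/(4H)$ for $v\ne v'$. Such vectors exist: for normalized random sign vectors, Hoeffding's inequality shows that a given pair fails with probability at most $2\Delta^{-2H}$.

Let $d'\le\min(d,n)$ maximize $d'b_{d'}^2$. Then:
\begin{equation}\label{eq:dprime}
\sum_{i\le\min(d,n)}b_i^2\le(1+\ln n)\,d'b_{d'}^2.
\end{equation}
In Steps 2 and 3 we assume $d'\ge H\nu$. Put $k=\lfloor d'/(H\nu)\rfloor$ and $\alpha=R/\sqrt{kH}$.

\medskip
\noindent\textbf{Step 2: the losses.} Draw $k$ independent pointer-jumping instances $(\pi_{i,t})_{t\le H}$, for $i\le k$. For a node $v$ of depth $t-1$, let $e_{i,t}(v)=u_{\pi_{i,t}(v)}$ if $t<H$, and let $e_{i,H}(v)=\pi_{i,H}(v)u_v$.

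Among the first $d'$ coordinates in the eigenbasis of $\Gamma$, choose disjoint blocks $x_{i,t}\in\R^\nu$, for $i\le k$ and $1\le t\le H$. Let $x_{i,0}$ denote the constant vector $\alpha u_{\rm root}$. Define:
\begin{equation*}
\ell_{i,t}(x)=\frac{b_{d'}}{\sqrt2}\max_{v\text{ of depth }t-1}\Big(\ip{u_v}{x_{i,t-1}}-\ip{e_{i,t}(v)}{x_{i,t}}-\frac\alpha{2H}\Big)_+.
\end{equation*}
This is a convex $b_{d'}$-Lipschitz function of the first $d'$ coordinates, so it is $\Gamma$-Lipschitz. It depends on the instances only through $\pi_{i,t}$. A sample equals $\ell_{i,t}$ with probability $1/(2n)$ for each pair $(i,t)$, and is zero otherwise. This is a valid law because $kH\le d'\le n$.

Let $v_{i,0},\dots,v_{i,H-1}$ be the path from the root in instance $i$. The point with blocks $x_{i,t}=\alpha e_{i,t}(v_{i,t-1})$, and other coordinates zero, has norm $R$. Every loss vanishes there. Indeed, for $v=v_{i,t-1}$ the two inner products cancel, and for any other $v$ each has absolute value at most $\alpha/(4H)$. Thus $\min_\cB F=0$.

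For an arbitrary $x$, choose $v=v_{i,t-1}$ in each maximum. The sum telescopes:
\begin{equation}\label{eq:telescope}
\sum_{t\le H}\ell_{i,t}(x)\ge\frac{b_{d'}}{\sqrt2}\Big(\frac\alpha2-\pi_{i,H}(v_{i,H-1})\ip{u_{v_{i,H-1}}}{x_{i,H}}\Big).
\end{equation}

\noindent\textbf{Step 3: simulation.} Fix a protocol and an instance $i$. A given machine draws $J$ prescribed pairs $(i,t)$ with probability at most $n^J(2n)^{-J}=2^{-J}$. By a union bound, the following event has probability at least $9/10$. For every machine $j$ and round $r\le T$, there is an index $t(j,r)\in\{(r-1)J+1,\dots,rJ\}$ such that machine $j$ has not drawn $(i,t(j,r))$.

Condition on the pairs drawn by all machines, within this event. Condition also on all coins and on the other instances. Instance $i$ remains uniform, and the protocol yields a deterministic pointer-jumping strategy. Player $t$ writes the round-$r$ messages of all machines $j$ with $t(j,r)=t$. This takes at most $mB$ bits. The player can compute these messages, because the losses of those machines do not involve $\pi_{i,t}$, and all messages of earlier rounds have already been written. Player $H$ computes $\hat x$ and $v_{i,H-1}$, and guesses the sign of $\ip{u_{v_{i,H-1}}}{\hat x_{i,H}}$, breaking ties arbitrarily.

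By Lemma~\ref{lem:jump}, this guess is wrong with overall probability at least $\frac9{10}\cdot\frac25>\frac13$. In that case, the right side of \eqref{eq:telescope} at $\hat x$ is at least $b_{d'}\alpha/(2\sqrt2)$. The losses are non-negative and $k\ge d'/(2H\nu)$, so summing over $i$ gives:
\begin{equation}\label{eq:lbmain}
\E F(\hat x)\ge\frac k{2n}\cdot\frac13\cdot\frac{b_{d'}\alpha}{2\sqrt2}\ge\frac{R\,b_{d'}\sqrt{d'}}{24\,nH\sqrt\nu}.
\end{equation}
The expectation includes the random instances. Some fixed choice of them therefore satisfies the same bound.

\medskip
\noindent\textbf{Step 4: conclusion.} The classical bound $\cR(T,B)\ge cLR/\sqrt{mn}$ holds even for a centralized learner. It follows by testing the bias of the linear losses $x\mapsto\pm Lx_1$, which are $\Gamma$-Lipschitz \citep[see][]{agarwal2012}.

Let $\Lambda'=\ln(3nTB)$. Since $m\le n$, we have $H\le CT\Lambda'$ and $\nu\le CH^3\Lambda'$. If $d'\ge H\nu$, then \eqref{eq:dprime} and \eqref{eq:lbmain} give the first term of \eqref{eq:lower}. If $d'<H\nu$, the sum in \eqref{eq:dprime} is at most $CT^4\Lambda'^6L^2$. The first term of \eqref{eq:lower} is then at most a constant times $LR/n\le LR/\sqrt{mn}$, and the centralized bound suffices.\qed

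\end{document}
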